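\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem*{rmq}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ML}{\hat\theta}
\newcommand{\sr}{\mathcal{R}}
\newcommand{\FI}{\mathcal{I}_n}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Gaussian Processes with Distribution Inputs:\\ Nearly Parametric Rates without an Increasing Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

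\begin{abstract}
Bachoc, Gamboa, Loubes and Venet proved that maximum likelihood is consistent and asymptotically normal for Gaussian processes indexed by the Wasserstein space of the line. They require the supports of the inputs to drift to infinity, and they assume eigenvalue and identifiability bounds along the design. We remove these requirements for a class of covariances which contains the power exponential model with exponent $H<1$, the Mat\'ern model and the generalized Cauchy model. Our main tool is a lower bound on the information in terms of the packing numbers of the inputs. For random densities on one fixed interval, it shows that variance, correlation length, smoothness and noise level are jointly estimated at the rate $n^{-1/2}$ up to a power of $\log n$. The estimator is asymptotically normal and efficient, and plug-in Kriging intervals have the correct asymptotic level. For noisy observations we show that a logarithmic loss is unavoidable on a fixed domain, and we characterize the designs which allow the rate $n^{-1/2+o(1)}$.
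\end{abstract}

\section{\textbf{Introduction}}

\IEEEPARstart{K}{riging} predicts an unknown function by treating it as a path of a Gaussian process. Both the predictor and its error bars depend on a covariance function, whose parameters are usually fitted by maximum likelihood. For inputs in $\R^d$, what can be learned about these parameters depends on how the observations accumulate \cite{stein}. If the domain grows with the sample size $n$, all of them are typically estimated at the rate $n^{-1/2}$ \cite{mardia,bachoc14}. If the domain is fixed, the variance and the correlation length of a Mat\'ern field cannot be estimated separately for $d\le3$ \cite{zhang}, although they can for $d>4$ \cite{anderes}. Observation noise slows the rates by a power of $n$ \cite{tang}. We refer to \cite{framework,unified,rbf} for the current fixed-domain theory in Euclidean space.

Bachoc, Gamboa, Loubes and Venet \cite{BGLV} consider inputs $\mu_1,\dots,\mu_n$ which are probability distributions on $\R$, and covariances which are functions of the Wasserstein distance. They prove consistency and asymptotic normality of maximum likelihood, and accuracy of the plug-in predictor \cite[Theorems V.9--V.11]{BGLV}. Their Condition V.1 places the support of $\mu_i$ in $[i,i+L]$. Their Conditions V.4, V.5 and V.8 postulate a uniform lower bound on the eigenvalues of the covariance matrices and two identifiability bounds along the design. In the application which motivates \cite{BGLV}, and in its simulations, all the distributions live on $[0,1]$, so that these theorems do not apply.

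Two later works are closest to our question. Reding, L\'opez-Lopera and Bachoc \cite{reding} extend the increasing-domain theory to Hilbert spaces. They keep the eigenvalue and identifiability assumptions, and their conditions exclude bounded designs. Bachoc, Suvorikova, Ginsbourger, Loubes and Spokoiny \cite{BSGLS} show that distinct parameters give, in general, orthogonal laws when the process is observed on a whole ball of an infinite-dimensional Hilbert space. This suggests that infinite dimension helps estimation. It provides no estimator and no rate, and it does not cover the distributions on $[0,1]$, which form a compact set. We know of no earlier rate of convergence for maximum likelihood on such a domain.

In this paper we treat fixed domains, increasing domains and the intermediate regimes together. We prove that the information on every parameter is at least of order
\[
J_n=\sup_{0<\delta\le1}\delta^A N_n(\delta),
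\]
once this number exceeds a constant. Here $N_n(\delta)$ is the $\delta$-packing number of the inputs and $A$ is a fixed exponent. The designs of \cite{BGLV} have $J_n\asymp n$, and we recover asymptotic normality for them without Conditions V.4, V.5 and V.8. The random distributions on $[0,1]$ simulated in \cite{BGLV} have $J_n\ge n/(\log n)^C$. For these inputs all the parameters are thus estimated at a nearly parametric rate, even from noisy data.

Section \ref{s:gen} collects notation, and Section \ref{s:models} describes the covariance models. Section \ref{s:main} contains the results, an example and an outline of the argument. Complete proofs are given in the appendix.

\section{\textbf{Generalities}}\label{s:gen}

\paragraph{The Wasserstein distance}
Let $q_i\in L^2(0,1)$ be the quantile function of $\mu_i$ and let $m_i$ be its mean. The quadratic Wasserstein distance is $W_2(\mu_i,\mu_j)=\|q_i-q_j\|$, where $\|\cdot\|$ is the norm of $L^2(0,1)$. We write $N_n(\delta)$ for the largest number of inputs among $\mu_1,\dots,\mu_n$ whose pairwise distances are all at least $\delta$.

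\paragraph{Radial matrices}
For a function $f$ on $[0,\infty)$, let $[f]$ be the matrix with entries $f(W_2^2(\mu_i,\mu_j))$. We put $G_s=[t\mapsto e^{-st}]$. This matrix has unit diagonal and is positive semidefinite for $s\ge0$ \cite{schoenberg}. For $N$ inputs at pairwise distances at least $\delta$, Gershgorin's theorem gives
\begin{equation}\label{e:gersh}
G_s\succeq\tfrac12\Id\qquad\text{for }s\ge\delta^{-2}\log(2N).
\end{equation}
The principal submatrix of $X$ on an index set $I$ is $X_I$, and $\circ$ is the entrywise product.

\paragraph{Sizes of matrices}
The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Schur multiplier norm $\|X\|_{\rm m}$ is the infimum of $\max_i\|u_i\|\max_j\|v_j\|$ over the Hilbert space factorizations $X_{ij}=\langle u_i,v_j\rangle$. It is submultiplicative for $\circ$, and it is the largest diagonal entry when $X\succeq0$. For matrices of size $N\times N'$ we have the standard bounds
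\[
\|X\circ X'\|_*\le\|X\|_{\rm m}\|X'\|_*,\qquad \|X\|_*\le\sqrt{NN'}\,\|X\|_{\rm m}.
\]
If $X$ has singular values $\varsigma_j$, we call \emph{soft rank} of $X$ the number
\[
\sr(X)=\sum_j\min(\varsigma_j,1)=\min\{\rank X_1+\|X_2\|_*\ :\ X=X_1+X_2\}.
\]
The equality follows from the Eckart--Young--Mirsky theorem. The first expression shows that $\sr$ is additive on block diagonal matrices and that $\sr(X)\ge\min(1,\max|X_{ij}|)$. The second shows that $\sr$ is subadditive and, since the rank is submultiplicative for $\circ$, that
\begin{equation}\label{e:prod}
\sr(X\circ X')\le\max(\rank X,\|X\|_{\rm m})\,\sr(X').
\end{equation}

\paragraph{Constants}
The letters $c$ and $C$ denote positive constants which may change at each occurrence, also in exponents. They depend only on the model and on the constants in the conditions below. In the statements about a fixed interior parameter $\theta_0$, they may also depend on $\theta_0$. We always take $n\ge2$.

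\section{\textbf{Covariance models for distribution inputs}}\label{s:models}

We consider covariances $F_\vt(W_2^2(\mu,\mu'))$, where $\vt$ ranges over a compact box $V$ with nonempty interior. Note that the argument of $F_\vt$ is the \emph{squared} distance. The following three conditions do not involve the design.

\begin{condition}\label{c:mix}
There are a $\sigma$-finite measure space $(\Omega,d\omega)$, a measurable function $s:\Omega\to(0,\infty)$ and positive functions $p_\vt$ on $\Omega$, of class $C^4$ in $\vt$, such that $F_\vt(t)=\int e^{-ts}p_\vt\,d\omega$. For some $a\in(0,1]$ and all $\vt\in V$, $S\ge1$, $k\ge1$ and $|\alpha|\le4$,
\[
\int(s^a+s^{-a})p_\vt\,d\omega\le C,\qquad
\int_{\{s\ge S\}}p_\vt\,d\omega\ge cS^{-C},\qquad
\int\Big|\frac{\partial_\vt^\alpha p_\vt}{p_\vt}\Big|^kp_\vt\,d\omega\le(Ck)^{Ck}.
\]
\end{condition}

\begin{condition}\label{c:sing}
For some $\rho>0$, each $F_\vt$ extends holomorphically to $\{\re z>-2\rho\}\setminus(-2\rho,0]$, continuously up to either side of $(-2\rho,0)$, and $|F_\vt(z)-F_{\vt'}(z)|\le C|\vt-\vt'|$ on this domain. For $0<u\le\rho$,
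\[
\phi_\vt(u):=-\frac1\pi\im F_\vt(-u+\mathrm i0)=u^\beta g(\vt,u^\gamma).
\]
Here $\beta>0$ is one of the coordinates of $\vt$, either $\gamma\equiv\beta$ or $\gamma\equiv1$, and $g(\vt,x)=\sum_kg_k(\vt)x^k$ is real analytic near $V\times\{0\}$ with $g_0>0$. For some $K$, the map $\vt\mapsto(\beta,g_0,\dots,g_K)$ is injective on $V$ and has an injective differential.
\end{condition}

\begin{condition}\label{c:tail}
For $\vt\ne\vt'$ in $V$ and $v\ne0$, each of the functions $F_\vt-F_{\vt'}$ and $v\cdot\nabla_\vt F_\vt$ has a bounded set of zeros in $(0,\infty)$.
\end{condition}

Every continuous radial covariance on an infinite-dimensional Hilbert space is a mixture of Gaussian kernels \cite{schoenberg}. Condition \ref{c:mix} asks that the weights depend regularly on $\vt$; in particular $\vt\mapsto p_\vt$ is $C^3$ with values in $L^1(d\omega)$. It allows an arbitrarily slow polynomial decay of $F_\vt$. Condition \ref{c:sing} says that $F_\vt$ has a singularity at the origin which determines $\vt$. Condition \ref{c:tail} serves for the designs which spread out.

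\begin{prop}\label{p:models}
Conditions \ref{c:mix} to \ref{c:tail} hold for the power exponential, generalized Cauchy and Mat\'ern models
\[
\sigma^2e^{-t^H/\ell},\qquad \sigma^2(1+t^H/\ell)^{-\chi},\qquad
\sigma^2\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{\sqrt t}{\ell}\Big)^\nu\mathcal K_\nu\Big(\frac{\sqrt t}{\ell}\Big),
\]
where $\mathcal K_\nu$ is the modified Bessel function. All the parameters are unknown: $\sigma^2,\ell,\chi,\nu$ range over compact intervals of $(0,\infty)$, and $H$ over a compact interval of $(0,1)$.
\end{prop}

The first family is the model of \cite{BGLV}, without the endpoints $H=0$ and $H=1$.

\section{\textbf{Model selection and Gaussian process regression}}\label{s:main}

\subsection{Maximum likelihood and prediction}

The inputs $\mu_i=\mu_i^{(n)}$ form a deterministic triangular array. Under $\PP_\theta$, the observed vector $y\in\R^n$ is centered Gaussian with covariance
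\[
R_\theta=[F_\vt]+\tau\Id,\qquad\theta=(\vt,\tau)\in\Theta=V\times[\tau_-,\tau_+],\qquad 0\le\tau_-\le\tau_+<\infty.
\]
If $\tau_-=\tau_+$, the nugget $\tau$ is known and is not counted as a coordinate of $\theta$. This includes exact observations, for which $\tau=0$. The maximum likelihood estimator $\ML$ is any measurable minimizer over $\Theta$ of
\[
\LL(\theta)=\tfrac12\log\det R_\theta+\tfrac12y^tR_\theta^{-1}y .
\]
The Fisher information at the true parameter $\theta_0$ and the Bhattacharyya distance are
\[
(\FI)_{ij}=\tfrac12\Tr\big(R_{\theta_0}^{-1}\partial_iR_{\theta_0}R_{\theta_0}^{-1}\partial_jR_{\theta_0}\big),\qquad
B_n(\theta,\theta')=-\log\int\sqrt{d\PP_\theta\,d\PP_{\theta'}} .
\]
Let $y_0$ be a further observation, with its own independent noise, at an input $\mu_0$ with finite second moment. With $r_\theta=(F_\vt(W_2^2(\mu_0,\mu_i)))_{1\le i\le n}$, its Kriging predictor and Kriging variance are
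\[
\hat Y_\theta=r_\theta^tR_\theta^{-1}y,\qquad v_\theta=F_\vt(0)+\tau-r_\theta^tR_\theta^{-1}r_\theta .
\]

\subsection{Asymptotic properties}\label{s:asy}

We fix $r>2$ and $M\ge1$, and we impose two conditions on the inputs.

\begin{condition}\label{c:des}
We have $\int|x-m_i|^rd\mu_i(x)\le M^r$ for all $i$. When the means $m_1,\dots,m_n$ are sorted, consecutive ones differ by at most $M$.
\end{condition}

\begin{condition}\label{c:sep}
Either $\tau_->0$, or $W_2(\mu_i,\mu_j)\ge n^{-M}$ for all $i\ne j$.
\end{condition}

Condition \ref{c:des} holds, for a suitable $M$, for arbitrary distributions on a fixed interval, and more generally when the moments of order $r$ are bounded. It also holds when $\mu_i$ is supported in $[i,i+L]$. Some restriction on the gaps is needed, since inputs which are all very far apart say nothing about the correlation. For a model without nugget, Condition V.4 of \cite{BGLV} forces the distances to be bounded below, so that Condition \ref{c:sep} is much weaker.

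\emph{In the five theorems below we assume Conditions \ref{c:mix} to \ref{c:tail}, \ref{c:des} and \ref{c:sep}.} The first one provides the identifiability that is postulated in \cite{BGLV,reding}.

\begin{theorem}\label{t:info}
There are constants $A,c,C>0$, depending only on the model, $r$ and $M$, with the following property. Let $J_n=\sup_{0<\delta\le1}\delta^AN_n(\delta)$. If $J_n\ge C$, then
\[
B_n(\theta,\theta')\ge cJ_n|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'\in\Theta,
\]
and $\lambda_{\min}(\FI)\ge cJ_n$ at every interior point $\theta_0$.
\end{theorem}

We always have $1\le J_n\le n$. If $\mu_i$ is supported in $[i,i+L]$, then $J_n\ge N_n(1)\ge n/(L+2)$. Whatever the value of $A$, we have $J_n=n^{1-o(1)}$ as soon as
\begin{equation}\label{e:P}
\text{for every }\kappa>0,\qquad N_n(n^{-\kappa})\ge n^{1-\kappa}\quad\text{for all large }n.
\end{equation}
On a fixed domain, \eqref{e:P} expresses that the design is infinite-dimensional. The next result gives consistency under the much weaker requirement $J_n/\log n\to\infty$.

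\begin{theorem}\label{t:cons}
For all $n$,
\[
\sup_{\theta_0\in\Theta}\PP_{\theta_0}\Big(|\ML-\theta_0|>C\sqrt{\log n/J_n}\Big)\le C/n .
\]
\end{theorem}

We now state the extension of the central limit theorem of \cite{BGLV}.

\begin{theorem}\label{t:clt}
Let $\theta_0$ be interior to $\Theta$. Assume that $J_n\ge n^{2/3+\epsilon}$ for some $\epsilon>0$ and all large $n$, which is the case under \eqref{e:P}. Then, under $\PP_{\theta_0}$,
\[
\FI^{1/2}(\ML-\theta_0)\xrightarrow{\ d\ }\mathcal N(0,\Id),
\]
and for large $n$ the eigenvalues of $\FI$ lie between $cJ_n$ and $Cn(\log n)^C$. Moreover the model is locally asymptotically normal and $\ML$ is efficient: with $\Delta_n=-\FI^{-1/2}\nabla\LL(\theta_0)$ and for every fixed $u$,
\[
\LL(\theta_0)-\LL(\theta_0+\FI^{-1/2}u)=u^t\Delta_n-\tfrac12|u|^2+o_\PP(1),\qquad \FI^{1/2}(\ML-\theta_0)=\Delta_n+o_\PP(1).
\]
\end{theorem}

On a fixed domain the Kriging variance may tend to zero. We therefore also compare the cost of estimating $\theta_0$ with this variance.

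\begin{theorem}\label{t:pred}
Under the assumptions of Theorem \ref{t:clt}, let $\mu_0$ be any deterministic input, possibly depending on $n$. Then
\[
\hat Y_{\ML}-\hat Y_{\theta_0}=O_\PP(\eps_n),\qquad\text{where }\eps_n=\sqrt n\,(\log n)^C/J_n\to0 .
\]
If Condition \ref{c:sep} holds for $\mu_0,\dots,\mu_n$, then
\[
\frac{\hat Y_{\ML}-\hat Y_{\theta_0}}{\sqrt{v_{\theta_0}}}=O_\PP(\eps_n),\qquad
\frac{v_{\ML}}{v_{\theta_0}}\xrightarrow{\ \PP\ }1,\qquad
\frac{y_0-\hat Y_{\ML}}{\sqrt{v_{\ML}}}\xrightarrow{\ d\ }\mathcal N(0,1).
\]
\end{theorem}

Finally, the packing numbers also limit what any estimator can do.

\begin{theorem}\label{t:low}
Assume that $\tau_->0$ and that one coordinate $\sigma^2$ of $\vt$ is a multiplicative factor of $F_\vt$, as in Proposition \ref{p:models}. Let $U_n=\inf_{0<\delta\le1}(N_n(\delta)+n\delta^{2a})$. Then every estimator $\tilde\theta$ satisfies
\begin{equation}\label{e:low}
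\sup_{\theta\in\Theta}\PP_\theta\big(|\tilde\theta-\theta|\ge cU_n^{-1/2}\big)\ge1/4 .
\end{equation}
This has two consequences.
\begin{enumerate}
\item If $|m_i|\le M$ for all $i$, then $U_n\le Cn(\log n)^{-c}$. Hence no such design allows the rate $n^{-1/2}$.
\item There is an estimator such that $\sup_\theta\PP_\theta(|\tilde\theta-\theta|\ge n^{\kappa-1/2})\to0$ for every $\kappa>0$ if and only if \eqref{e:P} holds. In that case $\ML$ is such an estimator.
\end{enumerate}
\end{theorem}

\begin{rmq}
The Gaussian kernel, which corresponds to $H=1$, has no singularity at the origin, and it has to be excluded. For this kernel, with $\tau_->0$ and bounded means, we show after the proof of Theorem \ref{t:low} that \eqref{e:low} holds with $n^{1-c}$ in place of $U_n$, whatever the packing numbers.
\end{rmq}

\begin{rmq}
It is left open in \cite{BGLV} whether, for $\mu_i$ supported in $[i,i+L]$, a lower bound on the distances implies a lower bound on $\lambda_{\min}(R_\theta)$. Lemma \ref{l:loew} shows that it does under Condition \ref{c:mix}.
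\end{rmq}

\subsection{An example}\label{s:ex}

Let $Z_1,Z_2,\dots$ be independent copies of a centered stationary Gaussian process on $\R$ with continuous paths. We assume that it has a spectral density which is of exact order $|w|^{-2q}$ as $|w|\to\infty$, for some $q>1/2$. Fix $L>0$, and let $\zeta_1,\zeta_2,\dots$ be functions on $[0,L]$ with uniformly bounded Lipschitz constants. Let $\nu_i$ be the distribution on $[0,L]$ with density proportional to $\exp(Z_i+\zeta_i)$.

\begin{prop}\label{p:ex}
Let $x_{1,n}\le\dots\le x_{n,n}$ be deterministic numbers with $x_{i+1,n}-x_{i,n}\le1$, and let $\mu_i$ be the translate of $\nu_i$ by $x_{i,n}$. Almost surely, for all large $n$, Conditions \ref{c:des} and \ref{c:sep} hold with $M=L+1$, and $J_n\ge n/(\log n)^C$. Consequently, conditionally on the inputs, Theorems \ref{t:info} to \ref{t:pred} apply to the models of Proposition \ref{p:models}, with or without nugget, and
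\[
|\ML-\theta_0|=O_\PP\big((\log n)^C/\sqrt n\big).
\]
\end{prop}

The choice $x_{i,n}=i$, $\zeta_i=0$ is the example of \cite[Section V-C]{BGLV}. As observed there, the eigenvalue condition of \cite{BGLV} fails for it when $L>1$ and there is no nugget. The choice $x_{i,n}=0$, $L=1$, with quadratic functions $\zeta_i$ on which we condition, gives the inputs of the simulation study in \cite[Section VI-A]{BGLV}.

\subsection{Ideas of proof}

Let $f$ be the normalized difference of two covariance functions of the model. Since $\Tr R_\theta\le Cn$, Theorem \ref{t:info} reduces to showing that $[f]$ has a large soft rank. The function $f$ is a \emph{signed} mixture of Gaussian kernels, and there is no Fourier transform with which to exclude cancellations.

We use two facts. First, quantile functions are monotone, so they are approximated at a polynomial rate by step functions. It follows that a radial matrix built from a function which is holomorphic across the origin is within $\eps$ of a matrix of rank $\eps^{-C}$. Second, Cauchy's formula writes $f(t)$ as such a function plus $\int_0^\rho\phi(u)(t+u)^{-1}du$, where $\phi$ is the jump of $f$ across the negative axis. Multiplying $f$ by a rational function $w$ multiplies this jump by $w(-u)$. We choose $w$ with the same sign changes as the jump. Then $[wf]$ is, up to a matrix of small soft rank, a \emph{positive} mixture of the $G_s$, to which \eqref{e:gersh} applies. Since $[wf]=[w]\circ[f]$ and $[w]$ is nearly of low rank, the soft rank of $[f]$ must be large.

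Several ingredients are classical. Gaussian mixtures are used to bound smallest eigenvalues in \cite{NW}. Low rank expansions of analytic radial kernels in finite dimension are studied in \cite{WLD}. The rank of entrywise products is a familiar tool for lower bounds, see \cite{alon}. Reading parameters from the higher irregular terms of a covariance is the idea of \cite{anderes}. The passage from Hellinger separation to rates follows Le Cam \cite{lecam}.

\section{\textbf{Conclusion}}

For the standard covariance models of finite smoothness, likelihood inference with distribution inputs does not need an increasing domain. The variety of shapes of the distributions on one interval already yields a nearly parametric rate.

Our conditions on the covariance are of a different nature from those of \cite{BGLV}, and neither set implies the other. We have not determined the best exponent $A$, or the exact power of $\log n$ in Proposition \ref{p:ex}. The lower bounds are proved only in the presence of noise. As in \cite{BGLV}, the model is assumed to be well specified.

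\appendix[Proofs]

\subsection{Proofs for Section \ref{s:models}}

\begin{proof}[Proof of Proposition \ref{p:models}]
\emph{Condition \ref{c:mix}.} Let $U$ be uniform on $(0,\pi)$, let $E$ be an independent standard exponential variable, and put
\[
\mathsf a_H(u)=\frac{\sin((1-H)u)\,(\sin Hu)^{H/(1-H)}}{(\sin u)^{1/(1-H)}} .
\]
By Kanter's representation \cite{kanter}, $(\mathsf a_H(U)/E)^{(1-H)/H}$ has Laplace transform $e^{-t^H}$. Let $X=1$ in the power exponential model, and let $X$ be an independent Gamma variable of shape $\chi$ in the Cauchy model. Then $F_\vt(t)=\sigma^2\E e^{-ts}$ with
\[
s=(X/\ell)^{1/H}(\mathsf a_H(U)/E)^{(1-H)/H}.
\]
We take $\omega=(U,\log s)$, respectively $\omega=(U,\log X,\log s)$, with Lebesgue measure. We obtain
\[
p_\vt=\frac{\sigma^2H}{\pi(1-H)}Ee^{-E},\qquad \log E=\log\mathsf a_H(U)+\frac{\log(X/\ell)-H\log s}{1-H},
\]
with the additional factor $X^\chi e^{-X}/\Gamma(\chi)$ in $p_\vt$ in the Cauchy model. Put
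\[
\Upsilon=1+E+X+|\log E|+|\log X|+|\log\sin U| .
\]
Then $\E e^{c\Upsilon}\le C$ and $|\log s|\le C\Upsilon$. At fixed $\omega$, the derivatives of $\log E$ in $\vt$ up to order four are $O(\Upsilon)$. Hence $|\partial^\alpha p_\vt/p_\vt|\le C\Upsilon^C$, which gives the first and third bounds. For the second one, observe that $s\ge S$ when $U,X\in[1,2]$ and $E\le cS^{-C}$.

In the Mat\'ern model, $F_\vt(t)=\sigma^2\E e^{-ts}$ with $s=1/(4\ell^2X)$ and $X$ a Gamma variable of shape $\nu$. With $\omega=\log s$ we have $p_\vt=\sigma^2X^\nu e^{-X}/\Gamma(\nu)$. The same argument applies with $\Upsilon=1+X+|\log X|$, and $s\ge S$ when $X\le c/S$.

\emph{Condition \ref{c:sing}.} We use principal branches on $\{\re z>-2\}\setminus(-2,0]$. On this domain $|1+z^H/\ell|\ge c(1+|z|^H)$, and $\re z^H\ge c|z|^H$ for large $|z|$. So $\nabla_\vt F_\vt$ is bounded in the first two models. In the Mat\'ern model we put $w=\sqrt z/\ell$ and use the formula \cite{watson}
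\begin{equation}\label{e:bessel}
w^\nu\mathcal K_\nu(w)=\frac{\sqrt{\pi/2}\;e^{-w}}{\Gamma(\nu+1/2)}\int_0^\infty e^{-x}x^{\nu-1/2}(w+x/2)^{\nu-1/2}dx .
\end{equation}
Since $\re w\ge0$, we have $|w+x/2|\ge\max(|w|,x/2)$. Therefore $|\nabla_\vt F_\vt|\le C(1+|w|)^Ce^{-\re w}$, which is bounded on the domain.

In the first two models $\beta=\gamma=H$, and expanding in powers of $z^H$ gives
\[
g_k=\frac{\sigma^2(-1)^k\sin((k+1)\pi H)}{\pi\,(k+1)!\,\ell^{k+1}},
\]
multiplied by $\chi(\chi+1)\cdots(\chi+k)$ in the Cauchy model. As $\beta$ is a component of the map under study, it suffices to check both injectivity properties for fixed $H$. Two consecutive sines cannot both vanish. So $g_j\ne0$ and $g_k\ne0$ for some $j\in\{1,2\}$ and $k\in\{3,4\}$ depending only on $H$. In the power exponential model, $g_j/g_0$ gives $\ell$ and then $g_0$ gives $\sigma^2$. In the Cauchy model, $g_j/g_0$ and $g_k/g_0$ give
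\[
\frac1j\sum_{i=1}^j\log(\chi+i)-\log\ell\qquad\text{and}\qquad\frac1k\sum_{i=1}^k\log(\chi+i)-\log\ell .
\]
The difference of these two numbers has a nonvanishing derivative in $\chi$. We thus recover $\chi$, $\ell$ and $\sigma^2$ in turn. In the Mat\'ern model $\beta=\nu$ and $\gamma=1$. The imaginary part of $(\mathrm ix)^\nu\mathcal K_\nu(\mathrm ix)$ is $-\frac\pi2x^\nu\mathcal J_\nu(x)$, with $\mathcal J_\nu$ the Bessel function of the first kind. Hence
\[
g_k=\frac{\sigma^2(-1)^k}{\Gamma(\nu)\,k!\,\Gamma(\nu+k+1)\,(2\ell)^{2\nu+2k}},
\]
and $(\nu,g_0,g_1)$ gives $\vt$. All these inversions are smooth, so that the differentials are injective.

\emph{Condition \ref{c:tail}.} We may replace $F_\vt$ by $\log F_\vt$. As $t\to\infty$, this function equals, in the three models,
\begin{gather*}
\log\sigma^2-t^H/\ell,\qquad
-\chi H\log t+\log(\sigma^2\ell^\chi)-\chi\ell\,t^{-H}+o(t^{-H}),\\
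-\sqrt t/\ell+(\nu-\tfrac12)\log\sqrt t+\log\sigma^2+d(\ell,\nu)+o(1),
\end{gather*}
with $d$ smooth, where the last expansion comes from \eqref{e:bessel}. The gradients of the remainders satisfy the same estimates as the remainders. In each case the displayed coefficients and exponents determine $\vt$ smoothly. Thus a difference, or a directional derivative, is equivalent to a nonzero multiple of some $t^x$ or $t^x\log t$. It does not vanish for large $t$.
\end{proof}

\subsection{Proofs for Section \ref{s:asy}}

For $\vt\ne\vt'$ we use throughout the notation
\begin{equation}\label{e:D}
f=\frac{F_\vt-F_{\vt'}}{|\vt-\vt'|},\qquad \dot p=\frac{p_\vt-p_{\vt'}}{|\vt-\vt'|},\qquad
D=\frac{R_\theta-R_{\theta'}}{|\vt-\vt'|}=[f]+\frac{\tau-\tau'}{|\vt-\vt'|}\Id .
\end{equation}
We have $[f]=\int G_s\,\dot p\,d\omega$. Integrating $\nabla p$ along the segment from $\vt'$ to $\vt$, and using Condition \ref{c:mix} with the Cauchy--Schwarz inequality, we get
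\begin{equation}\label{e:tv}
\int(1+s^{-a/2})|\dot p|\,d\omega\le C,\qquad\text{and so}\qquad\|[f]_I\|_*\le C|I|\quad\text{for every }I.
\end{equation}
The lemmas quoted below are proved in the next subsection, independently of the theorems.

\begin{proof}[Proof of Theorem \ref{t:info}]
Let $\theta\ne\theta'$. Suppose first that $|\vt-\vt'|\le c_0|\tau-\tau'|$. If $c_0$ is small enough, \eqref{e:tv} shows that $(R_\theta-R_{\theta'})/|\tau-\tau'|$ is within $n/2$ of $\pm\Id$ in nuclear norm. Its soft rank is then at least $n/2$, and Lemma \ref{l:hell} gives $B_n(\theta,\theta')\ge cn|\theta-\theta'|^2$, which is enough.

From now on $|\tau-\tau'|\le|\vt-\vt'|/c_0$. By Lemma \ref{l:hell}, for all $I$ and $\eta>0$,
\begin{equation}\label{e:red}
\sr(D_I)\ge\eta|I|/2\quad\Longrightarrow\quad B_n(\theta,\theta')\ge c\eta^4|I|\,|\theta-\theta'|^2 .
\end{equation}
Fix $\delta\in(0,1]$ and choose $N=N_n(\delta)$ inputs at pairwise distances at least $\delta$. Group them into cells according to the integer part of their means. By Lemma \ref{l:local} there is $\eta=c\delta^{A_0}\le1$, with $A_0$ a constant, such that every cell $I$ satisfies $\sr(D_I)\ge2\eta|I|-1$. We call a cell rich if $|I|\ge1/\eta$. For a rich cell, $\sr(D_I)\ge\eta|I|$.

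\emph{Case 1: the rich cells contain at least $N/2$ inputs.} Choose an integer $\Gamma$ with $8(M+1)\le\Gamma\le C\eta^{-1/a}$, so large that the factor $C\Gamma^{-a}$ in Lemma \ref{l:glue} is at most $\eta/2$. For some residue class modulo $\Gamma$, the union $I$ of the rich cells in this class has at least $N/(2\Gamma)$ elements. Lemma \ref{l:glue} gives $\sr(D_I)\ge\eta|I|/2$. By \eqref{e:red},
\begin{equation}\label{e:goal}
B_n(\theta,\theta')\ge c\delta^AN|\theta-\theta'|^2,\qquad A:=(4+1/a)A_0 .
\end{equation}

\emph{Case 2: the other cells contain more than $N/2$ inputs.} Let $\Lambda=\max m_i-\min m_i$, where $i$ runs over the whole design. There are at most $\Lambda+2$ nonempty cells, so that
\begin{equation}\label{e:long}
\Lambda+2\ge\eta N/2\ge c\delta^AN .
\end{equation}
Take $K_1$ and $c_1$ from Lemma \ref{l:chain}. Choose a constant $\Gamma\ge16(K_1+1)M$ for which the factor $C\Gamma^{-a}$ in Lemma \ref{l:glue} is at most $c_1/(2K_1+2)$. For $0\le j<\lfloor\Lambda/\Gamma\rfloor$, put $x_j=\min m_i+j\Gamma$. By Condition \ref{c:des}, for each $k=0,\dots,K_1$ there is an input with mean in $[x_j+2kM,x_j+(2k+1)M]$. Let $I_j$ consist of these $K_1+1$ inputs. Their quantile functions are within $\Gamma/8$ of the constant $x_j$.

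The distance between the inputs number $0$ and $k\ge1$ of $I_j$ lies in $[(2k-1)M,(2k+3)M]$. By Lemma \ref{l:chain}, $D_{I_j}$ has an entry of modulus at least $c_1$, so that $\sr(D_{I_j})\ge c_1$. For $I=\bigcup_jI_j$, Lemma \ref{l:glue} gives $\sr(D_I)\ge c_1|I|/(2K_1+2)$. Now \eqref{e:red} yields $B_n(\theta,\theta')\ge c\lfloor\Lambda/\Gamma\rfloor|\theta-\theta'|^2$. By \eqref{e:long}, this implies \eqref{e:goal} as soon as $\delta^AN$ exceeds a constant.

Choosing $\delta$ with $\delta^AN_n(\delta)\ge J_n/2$ proves the first claim. The second follows because \eqref{e:bhat} below gives $B_n(\theta_0+v,\theta_0)=v^t\FI v/8+o(|v|^2)$ as $v\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cons}]
If $J_n$ is below the threshold of Theorem \ref{t:info}, the claim holds because $\Theta$ is bounded. So we assume that this theorem applies.

With probability at least $1-C/n$ we have $|y|^2\le n^2$. Since $\|\partial_iR_\theta\|_{op}\le Cn$ and $\lambda_{\min}(R_\theta)\ge n^{-C}$ by Lemma \ref{l:loew}, on this event $|\nabla\LL|\le n^{C_1}$ on $\Theta$, for a constant $C_1\ge1$. Take a deterministic $n^{-C_1}$-net of $\Theta$ with at most $n^C$ points. On the same event, a net point $\theta$ nearest to $\ML$ satisfies $\LL(\theta)\le\LL(\theta_0)+1$. For each fixed $\theta$, Markov's inequality gives
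\[
\PP_{\theta_0}\big(\LL(\theta)\le\LL(\theta_0)+1\big)\le e^{1/2}\,\E_{\theta_0}e^{(\LL(\theta_0)-\LL(\theta))/2}=e^{1/2-B_n(\theta,\theta_0)}\le e^{1/2-cJ_n|\theta-\theta_0|^2}.
\]
The sum of these bounds over the net points with $|\theta-\theta_0|^2\ge C_2\log n/J_n$ is at most $C/n$ if $C_2$ is large. As $n^{-C_1}\le J_n^{-1/2}$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}]
Let $b_n=C(\log n)^C\ge1$ be as in Lemma \ref{l:loew}. That lemma and Theorem \ref{t:info} give the bounds on $\FI$. Integrating the inequality $|\partial_i\log(x^tR_\theta x)|\le b_n$, we obtain near $\theta_0$
\begin{equation}\label{e:comp}
e^{-Cb_n|\theta-\theta_0|}R_{\theta_0}\preceq R_\theta\preceq e^{Cb_n|\theta-\theta_0|}R_{\theta_0}.
\end{equation}
Let $\mathcal B_n$ be the ball of radius $C\sqrt{\log n/J_n}$ around $\theta_0$ which, by Theorem \ref{t:cons}, contains $\ML$ with probability tending to one. On $\mathcal B_n$ the exponents in \eqref{e:comp} tend to zero.

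Write $z=R_{\theta_0}^{-1/2}y\sim\mathcal N(0,\Id)$. For a unit vector $u$ we have $u^t\Delta_n=(z^tXz-\Tr X)/2$, where
\[
X=\sum_i(\FI^{-1/2}u)_i\,R_{\theta_0}^{-1/2}\partial_iR_{\theta_0}R_{\theta_0}^{-1/2}.
\]
Here $\Tr X^2=2$ and $\|X\|_{op}\le Cb_nJ_n^{-1/2}\to0$. After diagonalizing $X$, Lyapunov's theorem and the Cram\'er--Wold device show that $\Delta_n$ converges in law to $\mathcal N(0,\Id)$.

A derivative of order $k\le3$ of $\LL$ at $\theta$ has the form $\Tr X_1+y^tR_\theta^{-1/2}X_2R_\theta^{-1/2}y$. The matrices $X_1,X_2$ are fixed linear combinations of products of at most $k$ matrices $R_\theta^{-1/2}\partial^\alpha R_\theta R_\theta^{-1/2}$, so that their operator norms are $O(b_n^k)$. Hence $\nabla^2\LL(\theta_0)$, whose mean is $\FI$, has entries of variance $O(nb_n^4)$. By \eqref{e:comp}, the third derivatives are at most $Cb_n^3(n+|z|^2)$ on $\mathcal B_n$. Therefore
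\[
\sup_{\theta\in\mathcal B_n}\|\nabla^2\LL(\theta)-\FI\|_{op}=O_\PP\Big(\sqrt n\,b_n^2+nb_n^3\sqrt{\log n/J_n}\Big)=o_\PP(J_n),
\]
where we used $J_n\ge n^{2/3+\epsilon}$. So $\FI^{-1/2}\nabla^2\LL(\theta)\FI^{-1/2}\to\Id$ in probability, uniformly on $\mathcal B_n$. Taylor's formula now gives the expansion of $\LL$. With probability tending to one, $\ML$ is an interior point of $\Theta$ in $\mathcal B_n$, and
\[
0=\FI^{-1/2}\nabla\LL(\ML)=-\Delta_n+(\Id+o_\PP(1))\,\FI^{1/2}(\ML-\theta_0).
\]
This proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pred}]
Assume first that Condition \ref{c:sep} holds for $\mu_0,\dots,\mu_n$. Let $\tilde R_\theta$ be the covariance of $\tilde y=(y_0,y)$, and let $|x|_\theta^2=x^t\tilde R_\theta x$. Lemma \ref{l:loew} and \eqref{e:comp} apply to $\tilde R_\theta$. In particular $|x^t\partial^\alpha\tilde R_\theta\,x'|\le b_n|x|_\theta|x'|_\theta$.

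Put $e_\theta=(1,-R_\theta^{-1}r_\theta)$, so that $y_0-\hat Y_\theta=e_\theta^t\tilde y$. The variance $v_\theta=|e_\theta|_\theta^2$ is the minimum of $|x|_\theta^2$ subject to $x_0=1$. By \eqref{e:comp}, $v_\theta/v_{\theta_0}\to1$ uniformly on $\mathcal B_n$.

We have $x^t\tilde R_\theta e_\theta=0$ whenever $x_0=0$. Differentiate this identity once or twice, and then take $x=\partial_ie_\theta$ or $x=\partial_i\partial_je_\theta$, whose zeroth coordinates vanish. This gives
\[
|\partial_ie_\theta|_\theta\le b_n\sqrt{v_\theta},\qquad|\partial_i\partial_je_\theta|_\theta\le3b_n^2\sqrt{v_\theta}.
\]
Thus $\partial_i\hat Y_{\theta_0}$ is centered with variance at most $b_n^2v_{\theta_0}$. On $\mathcal B_n$ we also have $|\partial_i\partial_j\hat Y_\theta|\le Cb_n^2\sqrt{v_{\theta_0}}\,|\tilde R_{\theta_0}^{-1/2}\tilde y|$, and the last factor is $O_\PP(\sqrt n)$. Since $\ML-\theta_0=O_\PP(J_n^{-1/2})$ by Theorem \ref{t:clt}, Taylor's formula yields
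\[
\hat Y_{\ML}-\hat Y_{\theta_0}=\sqrt{v_{\theta_0}}\;O_\PP\big(b_nJ_n^{-1/2}+b_n^2\sqrt n/J_n\big)=\sqrt{v_{\theta_0}}\;O_\PP(\eps_n).
\]
As $(y_0-\hat Y_{\theta_0})/\sqrt{v_{\theta_0}}$ is standard normal, the second part of the theorem follows.

For an arbitrary $\mu_0$, add an independent standard normal variable to $y_0$. This does not change the predictors, and $v_{\theta_0}$ remains bounded. For $x=(x_0,x')$, the new quadratic form satisfies $x_0^2\le|x|_\theta^2$ and then, by the triangle inequality, $x'^tR_\theta x'\le C|x|_\theta^2$. Its smallest eigenvalue is therefore at least $n^{-C}$. So the proof of \eqref{e:loew} applies to it, and the argument above gives the first part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
Fix an interior point $\theta=(\vt,\tau)$. Consider a Gaussian vector with covariance $[F_\vt]$, and condition it on its coordinates at a largest $\delta$-separated set of inputs. The conditional mean has a covariance of rank at most $N_n(\delta)$. Every input is within $\delta$ of this set, so that each conditional variance is at most $2(F_\vt(0)-F_\vt(\delta^2))\le C\delta^{2a}$, by Condition \ref{c:mix}. Hence $\sr([F_\vt])\le CU_n$.

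Let $\theta'$ be obtained from $\theta$ by multiplying $\sigma^2$ by $1+h$, where $h=c_2U_n^{-1/2}\le c_2$. If $\lambda_j$ are the eigenvalues of $[F_\vt]$, those of the matrix $\Xi$ in \eqref{e:bhat} have moduli
\[
\frac{h\lambda_j}{(2+h)\lambda_j+2\tau}\le Ch\min(\lambda_j,1).
\]
For small $c_2$ we get $\theta'\in\Theta$ and $B_n(\theta,\theta')\le Ch^2\sr([F_\vt])\le1/8$. The total variation distance between $\PP_\theta$ and $\PP_{\theta'}$ is at most $\sqrt{2B_n(\theta,\theta')}\le1/2$. So, under one of these two laws, the error of $\tilde\theta$ is at least $|\theta-\theta'|/2$ with probability at least $1/4$. This is \eqref{e:low}.

If the means are bounded, Lemma \ref{l:width} gives $N_n(\delta)\le\sqrt n$ for $\delta=(\log n)^{-c}$ and large $n$, which proves the first consequence. If \eqref{e:P} fails for some $\kappa$, then $U_n\le n^{1-\kappa}+n^{1-2a\kappa}$ along a subsequence, and \eqref{e:low} excludes the stated rate. If \eqref{e:P} holds, then $J_n=n^{1-o(1)}$ and Theorem \ref{t:cons} gives this rate for $\ML$.
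\end{proof}

For the Gaussian kernel we have $[F_\vt]=\sigma^2G_{1/\ell}$. When the means are bounded, the first step in the proof of Lemma \ref{l:rank} gives $\sr([F_\vt])\le\eps^{-C}+Cn\eps$ for all $\eps\le1/2$. Thus $\sr([F_\vt])\le Cn^{1-c}$, and the same two-point argument proves the remark which follows Theorem \ref{t:low}.

\subsection{Technical lemmas for Section \ref{s:asy}}

We decrease $\rho$ so that $\rho\le1/2$ and so that $\log g$ is analytic near $V\times[0,\rho^{\min\gamma}]$.

\begin{lem}\label{l:loew}
Under Conditions \ref{c:mix} and \ref{c:sep}, $\lambda_{\min}(R_\theta)\ge n^{-C}$ on $\Theta$. If $\theta_0$ is interior, then on a fixed neighborhood of $\theta_0$,
\begin{equation}\label{e:loew}
-b_nR_\theta\preceq\partial^\alpha R_\theta\preceq b_nR_\theta\quad\text{for }1\le|\alpha|\le3,\qquad b_n=C(\log n)^C .
\end{equation}
If $\mu_i$ is supported in $[i,i+L]$ and the pairwise distances are at least a fixed $\delta>0$, then $\lambda_{\min}(R_\theta)$ is bounded away from zero, uniformly in $n$ and $\theta$.
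\end{lem}

\begin{proof}
The first claim is clear if $\tau_->0$. Otherwise \eqref{e:gersh} gives $R_\theta\succeq\frac12\big(\int_{\{s\ge S\}}p_\vt\,d\omega\big)\Id$ with $S=n^{2M}\log(2n)$, and Condition \ref{c:mix} applies. In the setting of the last claim, the off-diagonal row sums of $G_s$ are at most $\sum_{k\ne0}\exp(-s\max(\delta,|k|-L)^2)$. This tends to zero as $s\to\infty$, so that we can take $S$ independent of $n$.

Let $\partial^\alpha$ involve only $\vt$, and let $|x|=1$. Since $0\le x^tG_sx\le n$, H\"older's inequality gives
\[
|x^t\partial^\alpha R_\theta x|\le\int x^tG_sx\,\Big|\frac{\partial^\alpha p_\vt}{p_\vt}\Big|\,p_\vt\,d\omega
\le(x^tR_\theta x)^{1-1/k}n^{1/k}(Ck)^C
\le(Ck)^C\Big(\frac n{\lambda_{\min}(R_\theta)}\Big)^{1/k}x^tR_\theta x .
\]
We take $k=\lceil\log n\rceil$. If $\tau$ is a coordinate, the only other nonzero derivative is $\partial_\tau R_\theta=\Id\preceq R_\theta/\tau$, and $\tau$ is bounded below near an interior point.
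\end{proof}

\begin{lem}\label{l:hell}
For all $h>0$ and all nonempty $I$, we have $B_n(\theta,\theta')\ge c\,h^2\,\sr\big((R_\theta-R_{\theta'})_I/h\big)^4/|I|^3$.
\end{lem}

\begin{proof}
The Bhattacharyya distance does not increase when observations are discarded. So we restrict all matrices to $I$, and we put $N=|I|$. Let $\Sigma=R_\theta+R_{\theta'}$ and $\Xi=\Sigma^{-1/2}(R_\theta-R_{\theta'})\Sigma^{-1/2}$. Computing the Gaussian integral, we find that the distance equals
\begin{equation}\label{e:bhat}
\tfrac12\log\det(\Sigma/2)-\tfrac14\log\det(R_\theta R_{\theta'})=-\tfrac14\log\det(\Id-\Xi^2)\ge\tfrac14\|\Xi\|_F^2 .
\end{equation}
For $x>0$, let $\Pi$ be the spectral projection of $\Sigma$ on $[0,x]$. As $\Tr\Sigma\le CN$, its corank is at most $CN/x$. Compressing a matrix by $\Pi$ changes it by a matrix of rank at most $2CN/x$. Hence
\[
\sr\big((R_\theta-R_{\theta'})/h\big)\le\frac{2CN}x+\frac{\|\Pi\Sigma^{1/2}\Xi\Sigma^{1/2}\Pi\|_*}h\le\frac{2CN}x+\frac{x\sqrt N\,\|\Xi\|_F}h .
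\]
We minimize over $x$ and take the fourth power.
\end{proof}

The next two lemmas use the monotonicity of quantile functions. They concern any finite family of inputs such that $\|q_i\|_{L^r}\le2M$.

\begin{lem}\label{l:width}
There are mutually orthogonal projections $Q_1,Q_2,\dots$, whose sum is the identity, such that
\begin{equation}\label{e:width}
\rank Q_j\le2^{Cj}\qquad\text{and}\qquad\sum_{j\ge1}2^{cj}\|Q_jq_i\|^2\le C\quad\text{for all }i .
\end{equation}
If $N$ of these inputs have pairwise distances at least $\delta\in(0,1]$, then $\log(2N)\le C\delta^{-C}$.
\end{lem}

\begin{proof}
Let $E_j$ be the space of functions which are constant on the dyadic intervals of length $2^{-j}$. Truncate $q_i$ at the levels $\pm x$. The squared $L^2$ error is at most $Cx^{2-r}$. The truncated function is monotone, so that its oscillations on the dyadic intervals add up to at most $2x$. Its squared distance to $E_j$ is therefore at most $4x^22^{-j}$. With $x=2^{j/r}$ we get $\mathrm{dist}(q_i,E_j)^2\le C2^{-j(1-2/r)}$. This gives \eqref{e:width}, with $Q_1$ the projection on $E_1$ and $Q_j$ the projection on $E_j\ominus E_{j-1}$ for $j\ge2$.

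By \eqref{e:width}, all the $q_i$ are within $\delta/4$ of a subspace of dimension at most $C\delta^{-C}$. The projections of the $N$ inputs on this subspace are bounded and $\delta/2$-separated. A comparison of volumes proves the last claim.
\end{proof}

\begin{lem}\label{l:rank}
Let $X=\int_0^\infty\xi(s)G_s\,ds$, where $\xi$ is real and $|\xi(s)|\le Ce^{-\rho s}$. For $0<\eps\le1/2$ we can write $X=X_1+X_2$ with $\rank X_1\le\eps^{-C}$ and $\|X_2\|_{\rm m}\le\eps$. Moreover $\|X_1\|_{\rm m}\le C$.
\end{lem}

\begin{proof}
We first approximate a single matrix $G_s$. We have
\[
(G_s)_{ii'}=e^{-s\|q_i\|^2}e^{-s\|q_{i'}\|^2}\sum_{k\ge0}\frac{(2s)^k}{k!}\sum_{j_1,\dots,j_k\ge1}\ \prod_{l=1}^k\langle Q_{j_l}q_i,Q_{j_l}q_{i'}\rangle .
\]
Each word $(j_1,\dots,j_k)$ contributes a positive semidefinite matrix of rank at most $2^{C(j_1+\dots+j_k)}$. For an integer $m\ge0$, there are $2^m$ words with $j_1+\dots+j_k\le m$, including the empty one. Their total contribution has rank at most $2^{Cm}$. The other words contribute a positive semidefinite matrix whose $i$-th diagonal entry is at most
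\[
2^{-cm}\sum_{k\ge0}\frac{(2s)^k}{k!}\Big(\sum_j2^{cj}\|Q_jq_i\|^2\Big)^k\le2^{-cm}e^{Cs}.
\]
Consequently $G_s$ is within $\eps$, for $\|\cdot\|_{\rm m}$, of a matrix of rank at most $(e^s/\eps)^C$.

Next, $\|G_s\|_{\rm m}=1$. The matrix with entries $\|q_i\|^2+\|q_{i'}\|^2-2\langle q_i,q_{i'}\rangle$ has bounded multiplier norm, so that $\|\partial_sG_s\|_{\rm m}\le C$. We truncate the integral at $S=\rho^{-1}\log(1/\eps)$. In $G_s$ we round $s$ down to a multiple of $\eps$, and we then replace each of the at most $1+S/\eps$ resulting matrices by its approximation. Each of these three steps has an error at most $C\eps$, and the final rank is at most $\eps^{-C}$. It remains to replace $\eps$ by $c\eps$. Finally, $\|X_1\|_{\rm m}\le\|X\|_{\rm m}+\eps\le C$.
\end{proof}

We now construct the polynomial which corrects the sign of the jump.

\begin{lem}\label{l:jump}
Let $\vt\ne\vt'$ and $\phi=(\phi_\vt-\phi_{\vt'})/|\vt-\vt'|$. There is a polynomial $P(z)=\pm z\prod_{j=1}^l(z+u_j)$, with $0\le l\le C$ and $u_j\in(0,\rho)$, such that $P(-u)\phi(u)\ge0$ on $(0,\rho)$ and
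\[
\int_0^\eps P(-u)\phi(u)\,du\ge c\eps^C\qquad\text{for }0<\eps\le\rho .
\]
\end{lem}

\begin{proof}
The function $\psi=(\log\phi_\vt-\log\phi_{\vt'})/|\vt-\vt'|$ has the sign of $\phi$. Let $l_k(\vt)$ be the Taylor coefficients of $x\mapsto\log g(\vt,x)$, and put
\[
e_{-1}=\frac{\beta-\beta'}{|\vt-\vt'|},\qquad e_k=\frac{l_k(\vt)-l_k(\vt')}{|\vt-\vt'|}\quad(0\le k\le K).
\]
The map $(g_0,\dots,g_K)\mapsto(l_0,\dots,l_K)$ is a diffeomorphism on $\{g_0>0\}$, and an injective immersion of a compact box is bi-Lipschitz. Hence
\begin{equation}\label{e:ek}
c\le\max_{-1\le k\le K}|e_k|\le C .
\end{equation}
Since $|u^\gamma-u^{\gamma'}|\le C|\beta-\beta'|u^c$, Taylor's formula gives, for $0\le k\le K$ and uniformly in $\vt,\vt'$ and $u\le\rho$,
\begin{equation}\label{e:exp}
\psi(u)=e_{-1}\big(\log u+O(u^c)\big)+\sum_{j=0}^ke_ju^{j\gamma'}+O\big(u^{(k+1)\gamma'}\big).
\end{equation}
In particular $|\psi(u)|\le Cu^{-1/2}$. Also $|\psi'(u)|\le C/u$, because $u\,\partial_u\log\phi_\vt(u)$ is Lipschitz in $\vt$ uniformly in $u$.

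We claim that there is a constant $b$ such that, for all $\vt\ne\vt'$ and $\eps\le\rho$,
\begin{equation}\label{e:claim}
u_*|\psi(u_*)|\ge\eps^b\qquad\text{for some }u_*\in(0,\eps].
\end{equation}
Otherwise, for every integer $m\ge1$ there are a pair $(\vt,\vt')$ and $\eps_m\le\rho$ such that $|\psi(u)|\le\eta_m/u$ on $(0,\eps_m]$, where $\eta_m=\eps_m^m\to0$. For each fixed $x>0$, the point $u=\eta_m^x$ is in $(0,\eps_m]$ for large $m$. We show by induction on $k$ that $|e_k|=O(\eta_m^{x_k})$ for some $x_k>0$. By \eqref{e:exp} with $k=0$, we have $\psi(u)-\psi(u/2)=e_{-1}\log2+O(u^c)$. Taking $u=\eta_m^{1/2}$ settles $k=-1$. For $k\ge0$, \eqref{e:exp} gives
\[
|e_k|\le Cu^{-k\gamma'}\Big(\eta_m/u+|\log u|\max_{j<k}|e_j|\Big)+Cu^{\gamma'} .
\]
As $\gamma'$ stays in a compact subset of $(0,\infty)$, the choice $u=\eta_m^x$ with a small fixed $x$ completes the induction. This contradicts \eqref{e:ek}, and \eqref{e:claim} is proved.

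In particular the analytic function $\psi$ is not identically zero. The function $(\vt,\vt',u)\mapsto\log\phi_\vt(u)-\log\phi_{\vt'}(u)$ is built from $\exp$, $\log$ and an analytic function restricted to a compact box. It is thus definable in the structure $\R_{\rm an,exp}$, which is o-minimal \cite{vdD}. In an o-minimal structure, the fibers of a definable set have a uniformly bounded number of connected components. So $\psi$ has at most $C$ zeros in $(0,\rho)$, uniformly in $\vt\ne\vt'$. We let the $u_j$ be the zeros at which it changes sign, and we choose the sign of $P$ so that $P(-u)\phi(u)\ge0$.

From \eqref{e:claim} and $|\psi(u)|\le Cu^{-1/2}$ we get $u_*\ge c\eps^{2b}$. The bound on $\psi'$ shows that $|\psi|\ge\eps^b/2$ on $[(1-c\eps^b)u_*,u_*]$, an interval of length $\Lambda\ge c\eps^{3b}$. On this interval $|\phi|\ge\min(\phi_\vt,\phi_{\vt'})|\psi|\ge c\eps^C$. At least half of the interval is at distance at least $\Lambda/(4l+4)$ from all the $u_j$, and there $|P(-u)|\ge c\eps^C$. The bound on the integral follows.
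\end{proof}

The next lemma is the central step.

\begin{lem}\label{l:local}
Let $D$ be as in \eqref{e:D}, with $|\tau-\tau'|\le C|\vt-\vt'|$. Let $I$ be a set of inputs whose means lie in an interval of length one, and whose pairwise distances are at least $\delta\in(0,1]$. Then $\sr(D_I)\ge c\delta^C|I|-1$.
\end{lem}

\begin{proof}
We restrict all matrices to $I$ and put $N=|I|$. After a common translation of the inputs, $\|q_i\|_{L^r}\le M+1\le2M$, so that Lemmas \ref{l:width} and \ref{l:rank} apply.

With $P$ from Lemma \ref{l:jump}, let $w(z)=P(z)/(z+2)^{l+3}$. This is a linear combination of the functions $(z+2)^{-k}$, $2\le k\le l+3$, with bounded coefficients. Hence $|w(z)|\le C(1+|z|)^{-2}$ for $\re z\ge-1$. Since $(t+2)^{-k}$ is the Laplace transform of $s^{k-1}e^{-2s}/(k-1)!$, the matrix $[w]$ has the form required in Lemma \ref{l:rank}. As $w(0)=0$, we have $[w]\circ D=[wf]$.

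By Condition \ref{c:sing}, $|f|\le C$ on the slit domain. It also satisfies $f(\bar z)=\overline{f(z)}$. Cauchy's formula on $\{\re z>-\rho\}\setminus(-\rho,0]$ gives, for $t>0$,
\begin{equation}\label{e:cauchy}
w(t)f(t)=\int_0^\rho\frac{w(-u)\phi(u)}{t+u}\,du+\frac1{2\pi}\int_\R\frac{(wf)(-\rho+\mathrm ix)}{t+\rho-\mathrm ix}\,dx .
\end{equation}
The arcs around zero and at infinity do not contribute, by the bounds on $w$ and $f$. The identity extends to $t=0$ by continuity. Its last term is the Laplace transform of the real function
\[
\xi(s)=\frac{e^{-\rho s}}{2\pi}\int_\R(wf)(-\rho+\mathrm ix)\,e^{\mathrm isx}dx,\qquad|\xi(s)|\le Ce^{-\rho s}.
\]
In matrix form, \eqref{e:cauchy} therefore reads $[w]\circ D=S+X$, where $X$ is as in Lemma \ref{l:rank} and
\[
S=\int_0^\rho w(-u)\phi(u)\Big(\int_0^\infty e^{-us}G_s\,ds\Big)du .
\]

The weight $w(-u)\phi(u)$ is at least $cP(-u)\phi(u)\ge0$, and the inner integral is positive semidefinite. Let $s_*=\delta^{-2}\log(2N)$, so that $s_*\le C\delta^{-C}$ by Lemma \ref{l:width}. For $u\le\min(\rho,1/s_*)$, \eqref{e:gersh} shows that the inner integral dominates $(2u)^{-1}e^{-us_*}\Id\succeq e^{-1}\Id$. By Lemma \ref{l:jump}, $S\succeq\lambda\Id$ with $\lambda=c\delta^C\le1$. Thus $\sr(S)\ge\lambda N$.

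Now decompose $[w]=Y_1+Y_2$ and $X=X_1+X_2$ by Lemma \ref{l:rank}. By \eqref{e:tv}, $\|D\|_*\le CN$. Using the subadditivity of $\sr$ and \eqref{e:prod}, we obtain
\[
\lambda N\le\sr(Y_1\circ D)+\|Y_2\circ D\|_*+\rank X_1+\|X_2\|_*\le\eps^{-C}\big(\sr(D)+1\big)+C\eps N .
\]
We take $\eps=c\lambda$ so that the last term is at most $\lambda N/2$. This gives $\sr(D)+1\ge c\lambda^CN$, as required.
\end{proof}

The last two lemmas deal with designs which spread along the line.

\begin{lem}\label{l:glue}
Let $x\in\R$ and $\Gamma>0$. Let $I$ be the disjoint union of sets $I_k$, $k\in\mathbb Z$, such that $\|q_i-(x+k\Gamma)\|\le\Gamma/8$ for $i\in I_k$. Then
\[
\sr(D_I)\ge\sum_k\sr(D_{I_k})-C\Gamma^{-a}|I| .
\]
\end{lem}

\begin{proof}
Write $q_i=x+k\Gamma+\tilde q_i$ for $i\in I_k$. For $i\in I_k$ and $j\in I_l$ with $k\ne l$, and with $d$ the constant function $(k-l)\Gamma$,
\[
(G_s)_{ij}=e^{-sd^2}\,e^{-2s\langle d,\tilde q_i\rangle}\,e^{2s\langle d,\tilde q_j\rangle}\,e^{-s\|\tilde q_i-\tilde q_j\|^2}.
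\]
The two middle factors are each at most $e^{sd^2/4}$, and the last one is an inner product of unit vectors. So the block $(k,l)$ of $G_s$ has multiplier norm at most $e^{-sd^2/2}$, and nuclear norm at most $e^{-sd^2/2}(|I_k|+|I_l|)/2$.

Let $G_s'$ be $(G_s)_I$ with its diagonal blocks replaced by zero. Summing over the blocks gives $\|G_s'\|_*\le|I|\sum_{j\ne0}e^{-s\Gamma^2j^2/2}\le C|I|(s\Gamma^2)^{-1/2}$. Also $\|G_s'\|_*\le2|I|$, since $G_s'$ is the difference of two positive semidefinite matrices of trace $|I|$. Hence $\|G_s'\|_*\le C|I|s^{-a/2}\Gamma^{-a}$. By \eqref{e:tv}, $D_I$ is within $C\Gamma^{-a}|I|$ of its block diagonal part in nuclear norm, and the claim follows.
\end{proof}

\begin{lem}\label{l:chain}
There are an integer $K_1$ and $c_1\in(0,1]$ such that $\max_{1\le k\le K_1}|f(d_k^2)|\ge c_1$ for all $\vt\ne\vt'$ and all numbers $d_k\in[(2k-1)M,(2k+3)M]$.
\end{lem}

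\begin{proof}
Otherwise, for every $m\ge1$ there are $\vt_m\ne\vt_m'$ and numbers $d_{k,m}$ such that the corresponding function satisfies $|f_m(d_{k,m}^2)|\le1/m$ for $k\le m$. Along a subsequence, $\vt_m\to\vt$, $\vt_m'\to\vt'$, $(\vt_m-\vt_m')/|\vt_m-\vt_m'|\to v$, and $d_{k,m}\to d_k$ for every $k$. The functions $F_\vt(t)$ and $\nabla_\vt F_\vt(t)$ are jointly continuous. Hence $F_\vt-F_{\vt'}$ if $\vt\ne\vt'$, or $v\cdot\nabla_\vt F_\vt$ if $\vt=\vt'$, vanishes at all the points $d_k^2$. As $d_k\to\infty$, this contradicts Condition \ref{c:tail}.
\end{proof}

\subsection{Proofs for Section \ref{s:ex}}

\begin{proof}[Proof of Proposition \ref{p:ex}]
Here the constants also depend on $L$, on the law of $Z_1$ and on the Lipschitz bound for the $\zeta_i$. Condition \ref{c:des} holds because $\mu_i$ is supported in $[x_{i,n},x_{i,n}+L]$.

The upper bound on the spectral density gives $\E(Z_1(t)-Z_1(t'))^2\le C|t-t'|^c$. By the theorems of Kolmogorov and Fernique, for some $\alpha\in(0,1)$ the $\alpha$-H\"older seminorm of $Z_1$ on $[0,L]$ has a Gaussian tail. So the seminorms of the $Z_i+\zeta_i$ are bounded by independent and identically distributed variables $T_i$ with a Gaussian tail. We claim that, for $i\ne j$, $T\ge1$ and $0<\delta\le1$,
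\begin{equation}\label{e:small}
\PP\big(W_2(\mu_i,\mu_j)\le\delta,\ T_i\le T,\ T_j\le T\big)\le C\exp\big(-e^{-CT}\delta^{-c}\big).
\end{equation}

Let $f_i$ be the density of $\nu_i$, and consider the event in \eqref{e:small}. On it, $|\log f_i|$ and $|\log f_j|$ are at most $CT$ on $[0,L]$. We use the distance $W_1\le W_2$, which is both the $L^1$ distance between distribution functions and the largest difference between integrals of a $1$-Lipschitz function. Let $x=|x_{i,n}-x_{j,n}|$. Comparing the means gives $x\le L+1$. Comparing the distribution functions at the left end of the supports gives $\delta\ge e^{-CT}\min(x,L)^2/2$. Hence $x\le e^{CT}\sqrt\delta$, and
\[
W_1(\nu_i,\nu_j)\le\delta+x\le e^{CT}\sqrt\delta .
\]
Let $\eta=\sup_{[0,L]}|\log f_i-\log f_j|\le CT$. On a subinterval of length $c(\eta/T)^{1/\alpha}$, the difference $f_i-f_j$ has constant sign and modulus at least $e^{-CT}\eta$. Integrating a tent function supported there gives $W_1(\nu_i,\nu_j)\ge e^{-CT}\eta^{1+2/\alpha}$. We conclude that $\eta\le\eta_0:=e^{CT}\delta^c$.

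Now condition on $Z_j$ and $Z_i(0)$. The inequality $\eta\le\eta_0$ confines each of the variables $Z_i(lL/k)$, $1\le l\le k$, to a given interval of length $4\eta_0$. The spectral density of the sequence $(Z_i(lL/k))_{l\in\mathbb Z}$ is the rescaled periodization of that of $Z_i$. It is therefore at least $ck^{1-2q}$ for large $k$. So the variance of each of these variables, given the previous ones, is at least $ck^{1-2q}$. It follows that $\PP(\eta\le\eta_0)\le(C\eta_0k^q)^k$. For small $\eta_0$ we choose $k=\lfloor(eC\eta_0)^{-1/q}\rfloor$. This gives the bound $C\exp(-c\eta_0^{-1/q})$, which is trivial for the other values of $\eta_0$. Thus \eqref{e:small} holds.

Almost surely, $\max_{i\le n}T_i\le C\sqrt{\log n}$ for large $n$. Apply \eqref{e:small} with $T=C\sqrt{\log n}$ and $\delta=1/n$. A union bound over the pairs and the Borel--Cantelli lemma show that all the distances eventually exceed $1/n$. This gives Condition \ref{c:sep}.

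Finally, fix $T\ge1$ such that $\PP(T_1\le T)>1/2$. Almost surely, for large $n$, at least $n/2$ indices $i\le n$ satisfy $T_i\le T$. For $\delta=(\log n)^{-C}$ with $C$ large, the right side of \eqref{e:small} is at most $n^{-4}$ for large $n$. By the Borel--Cantelli lemma again, these inputs are eventually $\delta$-separated. Hence $J_n\ge\delta^An/2$, which ends the proof.
\end{proof}

\end{document}
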